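# Spectral Bias Below the Kernel Regime: The Time to Learn a Frequency, Down to Nearly Minimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Tangent Kernel (NTK) predicts that a shallow ReLU network learns frequency $k$ on the circle in time of order $k^2$. We determine this time for the finite network itself, with both layers trained from a random initialization in the NTK parameterization. Our results start at width $m=k\log^C k$, within logarithms of the width needed to approximate the target at all. There is an explicit constant $\kappa\approx0.213$ at which the dynamics change abruptly. Above width $\kappa k^4$, the test error halves in time $\Theta(k^2)$. Below it, the time is $\frac\pi2k^2\sqrt m\,(\log(k^2/\sqrt m)+O(1))$, and we identify the bounded term. The learning time therefore jumps by a factor of order $k^2$. Below the critical width the implicit bias also changes: the network follows the regularization path of the path norm, growing a triangle wave along a logistic curve. The proofs combine a monotone quantity for the squared error with a uniform norm version of damped deviations.

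## 1 Introduction

Neural networks trained by gradient descent tend to fit low frequencies first (Rahaman et al., 2019). The standard quantitative explanation uses the NTK (Jacot et al., 2018). A very wide network evolves like a linear model, which learns each eigenfunction of the kernel at a rate equal to its eigenvalue. For ReLU networks on the circle, frequency $k$ then takes time of order $k^2$ (Basri et al., 2019).

Bowman and Montúfar (2022a) showed that such a description does not require more parameters than samples. In their theorem the width depends only on the eigenvalue one wants to reach and on the accuracy. It is nevertheless a large power of the inverse eigenvalue, whereas approximating frequency $k$ takes only about $k$ neurons. For most of the frequencies that a given network can represent, the kernel description is thus silent. Does the network learn them, how long does it take, and which function does it choose?

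We answer these questions in the basic example of the theory. The neurons do two things at very different speeds: they move their kinks quickly and change their norms slowly. A wide network fits the target by moving each kink a small fraction of a wavelength. In a narrower network, the kinks reach the extrema of the target before the fit is complete, and training must wait for the norms to grow. We follow both processes, including at widths where each wavelength receives only polylogarithmically many neurons.

### 1.1 Related Work

Arora et al. (2019) and Basri et al. (2019) describe spectral bias at widths polynomial in the sample size. To reach an eigenvalue $\sigma_k$, Cao et al. (2021) require width of order $\sigma_k^{-14}$. Bowman and Montúfar (2022a) require $\sigma_k^{-4}$ and control the test residual, and their later work (2022b) treats deep networks. Gentile and Welper (2022) and Nguyen and Mücke (2023) obtain approximation and estimation rates, also by comparison with the initial kernel.

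Boix-Adserà and Littwin (2023) bound the linearization error by $O(t/\sqrt m)$, which at $t\asymp k^2$ suggests the width $k^4$. They prove tightness for a one-parameter model and ask what happens just outside this regime. Their result and those of Bowman and Montúfar assume smooth activations, so the settings are not identical to ours. Our main theorem concerns widths at which the kernel prediction is false.

Wojtowytsch and E (2020) derive lower bounds on training time from the slow growth of the path norm. This is also the mechanism behind our lower bound. Zhang et al. (2023) prove that finite ReLU networks learn high frequencies slowly, and run experiments at widths $k^2$, $k^3$ and $k^4$. We know of no earlier matching upper bound below the kernel regime.

Alignment of neurons followed by growth is familiar from small initialization (Maennel et al., 2018; Boursier et al., 2022; Kumar and Haupt, 2025), and clustering of kinks was studied by Williams et al. (2019). Here the initialization has the usual NTK scale and the number of clusters tends to infinity. Berthier (2025) relates gradient flow to the lasso path for diagonal linear networks.

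We borrow several tools. Mass and position coordinates appear in Chizat (2022). Our monotonicity lemma uses the radial Cauchy–Schwarz step with which Lyu and Li (2020) prove margin monotonicity. The coupling with independent particles is in the style of Sznitman (1991). Comparing with a linear evolution that damps the errors is the method of damped deviations of Bowman and Montúfar (2022a).

### 1.2 Our Contributions

- Theorem 3.3 gives the trajectory and the learning time, with exact constants, from width $k\log^Ck$ up to a constant multiple of $k^4$.
- Theorem 3.4 shows that the time drops to $\Theta(k^2)$ immediately above a critical width, and recovers the NTK prediction when $m\gg k^4$.
- Corollary 3.5 combines them into the half-life of $\cos k\vartheta$ on both sides of the critical width $\kappa k^4$.

## 2 Gradient Dynamics and a Monotone Quantity

### 2.1 Notations

On a circle, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the uniform probability measure. We write $\operatorname{av}$ for the average over $j=1,\dots,m$. All limits are as $k\to\infty$ through even integers, uniformly in the admissible widths and sample sizes. (Networks without bias cannot represent odd frequencies above one.) Constants in $O$, $\Theta$, $\lesssim$ and $\asymp$ may depend on the fixed quantities $g,\delta,\lambda$ introduced below. We set
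$$\varepsilon=k^{-2},\qquad \mu=\frac{\sqrt m}{\pi k^2}.$$
The triangle wave $\Lambda$ is the $2\pi$-periodic function equal to $1-2|z|/\pi$ on $[-\pi,\pi]$.

### 2.2 Gradient Dynamics as a Particle System

The input $x=(\cos\vartheta,\sin\vartheta)$ is uniform on the circle, and the target is $f^*(x)=g(k\vartheta)$. The network is
$$f(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(w_j\cdot x),\qquad\sigma(v)=\max(v,0).$$
We initialize with the doubling trick. For $j\le m/2$ the $w_j$ are independent uniform unit vectors, $w_{j+m/2}=w_j$, and $a_j=-a_{j+m/2}=1$. Thus $f_0=0$.

All parameters follow gradient flow on $\frac1{2n}\sum_i(f(x_i)-f^*(x_i))^2$ for $n$ independent inputs. We allow $n=\infty$, meaning the population loss. A solution is any absolutely continuous curve obeying the gradient formula almost everywhere, with arbitrary choices of $\sigma'(0)\in[0,1]$. Our results hold for all solutions. The *learning time* is
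$$T_\lambda=\inf\{t:\|f_t-f^*\|^2\le\lambda\|f^*\|^2\}.$$
The NTK integral operator $\mathcal T$ has eigenvalue $\sigma_k=(k^2+2)/(\pi^2(k^2-1)^2)$ at even frequency $k$.

It is convenient to use the variable $z=k\vartheta\in\mathbb T=\mathbb R/2\pi k\mathbb Z$ and the time $\tau=t/(\pi\sqrt m)$. Dots denote $\tau$-derivatives and primes denote spatial derivatives. Define
$$\chi(z)=-\pi k^2\sigma(\sin(z/k)),\qquad Pr(x)=\langle r,\chi(\cdot-x)\rangle .$$
Let $w_j$ have polar angle $X_j/k+\pi/2$, and put $M_j=\mu|w_j|^2$ and $s_j=-\operatorname{sign}a_j$. The population flow becomes (Lemma A.1)
$$f=\operatorname{av}s_jM_j\chi(\cdot-X_j),\qquad \dot X_j=s_j\Phi'(X_j),\qquad \dot M_j=2\varepsilon s_j\Phi(X_j)M_j,\tag{1}$$
where $\Phi=P(g-f)$. The factor $\varepsilon$ is the separation of time scales described in the introduction.

### 2.3 A Monotone Quantity

Let $S=\operatorname{av}M_j$, so that $\pi k^2S$ is the path norm $m^{-1/2}\sum_j|a_j||w_j|$. Let $G=\langle f,g\rangle-\frac12\|f\|^2$ be the decrease of the loss since initialization. With $\gamma=\|Pg\|_\infty$ we have $\langle f,g\rangle\le\gamma S$. Define
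$$Q=\frac{\gamma S-G}{S^2}.$$

**Lemma 2.1.** *Along (1), $Q$ is nonincreasing whenever $S$ is nondecreasing. Moreover $\dot S\ge2\varepsilon S(\gamma-2QS)$.*

The proof is in Appendix E and uses nothing about the circle or the target. Since $G=\gamma S-QS^2$, a bound on $Q$ at one time bounds both the later loss and the time needed to reach it.

**Observation 2.2.** *Once $\langle f,g\rangle=\gamma S-o(S^2)$, gradient flow does asymptotically at least as well as scaling up the current function, however the neurons rearrange afterwards.*

The difficulty is to reach such a time. If the neurons moved independently, their random initial positions would create a low frequency output of size $1/k$. This exceeds the signal, of size $\mu$, whenever $m\ll k^2$. We must show that the network damps this noise, simultaneously in all $k$ wavelengths, while its path norm grows by a power of $k$.

## 3 Main Results

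We make two assumptions throughout.

**Assumption 3.1.** The profile $g$ is Lipschitz and even, $g(z+\pi)=-g(z)$, $g(0)=1$, and $g\ge\Lambda$ on $[0,\pi/2]$.

**Assumption 3.2.** $m\ge k\log^{122}k$ and $n\ge k^{13}+k^9m$.

The first assumption covers $g=\cos$, $g=\Lambda$ and trapezoidal waves. The second makes the network underparameterized. We have not optimized its exponents, except for the power of $k$ in the width.

That power is optimal. A network has at most $2m$ kinks. On a period centered at a peak and containing no kink, it is a combination of $\cos(z/k)$ and $\sin(z/k)$, whose normalized correlation with $g$ is $O(\varepsilon)$. Hence $T_\lambda<\infty$ requires $m\ge(1-\lambda-o(1))k/2$.

Define
$$h_0=\frac{\pi\sqrt m}{4k^2}=\frac{\pi^2\mu}4,\qquad h_*=\frac{\langle g,\Lambda\rangle}{\|\Lambda\|^2}\ge1,\qquad t_*=\frac{2k^2\sqrt m}{\pi\langle g,\Lambda\rangle},\qquad \mathcal L(h)=\frac{\|g-h\Lambda\|^2}{\|g\|^2}.$$
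The number $h_0$ is the height of the triangle wave obtained by moving the kinks to the extrema of the target without changing any norm. For $\mathcal L(h_*)<\lambda<1$, let $h_\lambda\in(0,h_*)$ solve $\mathcal L(h_\lambda)=\lambda$.

### 3.1 Below the Critical Width

**Theorem 3.3.** *Fix $\delta>0$ and suppose $h_0\le1-\delta$. Let $h$ solve*
$$\frac{dh}{dt}=\frac h{t_*}\Big(1-\frac h{h_*}\Big),\qquad h(0)=h_0 .$$
*With probability $1-O(k^{-1/10})$ the following hold.*

*(a) Uniformly over $t\ge C\sqrt m\log\log k$ with $h(t)\le1-\delta$,*
$$\|f_t-h(t)\Lambda(k\,\cdot)\|=o(1).$$
*At these times $f_t$ is within $o(1)$ of the best approximation to $f^*$ among bias-free shallow ReLU networks, of any width, whose path norm is at most that of $f_t$.*

*(b) Fix $\lambda\in(\mathcal L(h_*),1)$ and suppose also $h_0\le h_\lambda-\delta$. Then $T_\lambda=\Theta(k^2\sqrt m\log(2/h_0))$ and*
$$T_\lambda\le t_*\Big(\log\frac{h_\lambda(h_*-h_0)}{h_0(h_*-h_\lambda)}+o(1)\Big),$$
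*with equality if $h_\lambda<1$.*

The proof occupies Appendices B, D and E.

For $g=\Lambda$ we have $\mathcal L(h_*)=0$. A network of nearly minimal width thus learns this target to any fixed accuracy, at an explicitly known time.

For $g=\cos$ we have $\mathcal L(h_*)=1-96/\pi^4\approx0.0145$, and equality in (b) holds for $\lambda>5/3-16/\pi^2\approx0.0455$. This includes $\lambda=5\%$, the level at which Basri et al. (2019) stop training. Part (a) shows that the network creates the frequencies $3k,5k,\dots$, which are absent from the target, at the same time as frequency $k$. Under the kernel dynamics they would stay zero.

### 3.2 Above the Critical Width

**Theorem 3.4.** *Fix $\lambda\in(0,1)$ and $\delta>0$. With probability $1-O(k^{-1/10})$ we have $T_\lambda=\Theta(k^2)$ in each of these cases:*

1. *$\lambda>\mathcal L(1)$ and $h_\lambda+\delta\le h_0\le1-\delta$;*
2. *$h_0\ge C_\lambda$, for a sufficiently large constant $C_\lambda$;*
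3. *$g=\cos$, $\lambda\ge2/5$ and $h_0\ge h_\lambda+\delta$.*

*If $m/k^4\to\infty$, then $T_\lambda$ is asymptotic to the learning time of the kernel dynamics $e^{-t\mathcal T}f^*$.*

This is proved in Appendix C. Substituting $g=\cos$ and $\lambda=1/2$ in the two theorems gives the following.

**Corollary 3.5.** *Let $f^*=\cos k\vartheta$ and*
$$\kappa=\frac{16}{\pi^2}\Big(\frac{12}{\pi^2}-\sqrt{\frac{144}{\pi^4}-\frac34}\Big)^2\approx0.213 .$$
*For fixed $\delta>0$, with probability $1-O(k^{-1/10})$,*
$$T_{1/2}=\begin{cases}\dfrac\pi2k^2\sqrt m\Big[\log\Big(\dfrac{48k^2}{\pi^3\sqrt m}-1\Big)-\log\Big(\dfrac{48}{\pi^3\sqrt\kappa}-1\Big)+o(1)\Big],& m\le(\kappa-\delta)k^4,\\[2mm] \Theta(k^2),&m\ge(\kappa+\delta)k^4,\\[1mm] \big(\tfrac12\pi^2\log2+o(1)\big)k^2,&m/k^4\to\infty .\end{cases}$$

The half-life is $k^{5/2}$, up to logarithms, at the smallest width. It rises to order $k^4$ as the network is widened, and then falls to order $k^2$. For a fixed network, spectral bias has a cliff at frequency $(m/\kappa)^{1/4}$. Beyond it, frequencies up to $m/\log^Cm$ are still learned, but more slowly than the kernel predicts by a factor of order at least $\sqrt m$.

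## 4 Conclusion and Future Directions

On the circle, the kernel gives the correct learning time for only about $m^{1/4}$ of the roughly $m$ frequencies that a network can represent. For nearly all the others, the time and the learned function are governed by the path norm.

Our analysis is confined to the circle, to networks without bias and with balanced paired initialization, and to targets with one fundamental frequency. For the cosine we do not treat errors below $1.45\%$ at subcritical widths, where the clusters must split. Outside case 3, Theorem 3.4 leaves open the bounded window $1-\delta<h_0<C_\lambda$. Since Lemma 2.1 holds in every dimension, the main obstacle to an extension to spheres is the alignment estimate.

# Appendix

## A Additional Notations and Preliminaries

Put $L=\log k$ and $\eta=L^{-20}$. We always take $k$ large, and we lift positions to $\mathbb R$ when subtracting them.

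### A.1 The Particle Equations

**Lemma A.1.** *With probability $1-O(1/k)$ the following hold.*

*(i) For every arc $I\subset\mathbb T$ of length at most $2\pi$,*
$$\big|\operatorname{av}\mathbf 1[X_j(0)\in I]-|I|/(2\pi k)\big|\le\eta^3/k.$$

*(ii) The formula for $f$ in (1) holds, and as long as $S\lesssim1+\mu$,*
$$\dot X_j=s_j\Phi'(X_j)+O(\varepsilon),\qquad \dot M_j=2\varepsilon\big(s_j\Phi(X_j)+O(\varepsilon)\big)M_j.\tag{2}$$
*The errors vanish when $n=\infty$.*

*Proof.* (i) By Bernstein's inequality, a fixed arc violates half this bound with probability at most $2e^{-cm\eta^6/k}\le2e^{-cL^2}$. Take a union bound over arcs with endpoints on a grid of spacing about $\eta^3/10$.

(ii) Homogeneity conserves $a_j^2-|w_j|^2=0$. The derivative of $\log|w_j|$ is locally bounded, so $a_j=-s_j|w_j|$ at all times. The inner product of neuron $j$ with the frozen residual $g-f$ is $-a_j|w_j|\Phi(X_j)/(\pi k^2\sqrt m)$. Its gradient in polar coordinates gives (1).

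For finite $n$, the integrals defining $\Phi$ and $\Phi'$ become empirical means. Their integrands have total variation $O(k^4(1+S))$, for any choice of $\sigma'(0)$. Koksma's inequality bounds each error by the total variation times the discrepancy of the sample. By the Dvoretzky–Kiefer–Wolfowitz inequality, the discrepancy is $O(\sqrt{L/n})$ with probability $1-1/k$. Finally, $n\gtrsim k^{13}(1+\mu)^2$. ∎

We work on this event from now on. Each continuity argument below keeps $S\lesssim1+\mu$. From (2),
$$\dot G=\operatorname{av}M_j\big[\Phi'(\Phi'+O(\varepsilon))+2\varepsilon\Phi(\Phi+O(\varepsilon))\big](X_j)\ge-O(\varepsilon^2S).\tag{3}$$

### A.2 Potentials

Normalize point masses by $\langle\delta_x,r\rangle=r(x)$. Then
$$\chi''+\varepsilon\chi=-\tfrac12(\delta_0+\delta_{\pi k}),\qquad (Pr)''+\varepsilon Pr=-\tfrac12\big(r+r(\cdot+\pi k)\big).\tag{4}$$
In particular $\|(Pr)''\|_\infty\lesssim\|r\|_\infty$.

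At frequency $q=l/k$, $l\in\mathbb Z$, we have $\hat\chi(q)=(q^2-\varepsilon)^{-1}$ for even $l$, and $|\hat\chi(q)|=\pi k^2/4$ for $l=\pm1$. We call these frequencies *active*. At all others $\hat\chi$ vanishes. Write $\Gamma=|\hat\chi|^2$, so that $\Gamma\asymp(q^2+\varepsilon)^{-2}$ at active frequencies.

Call a function *symmetric* if it is even and changes sign under translation by $\pi$. The operator $P$ preserves symmetry, and $\|Pr\|_{C^1}\lesssim\|r\|$ for symmetric $r$. Set
$$V=Pg,\qquad \omega=\frac1{2k}\sum_{i=0}^{2k-1}(-1)^i\delta_{i\pi},\qquad u=\chi*\omega=2\sum_{l=1,3,\dots}\frac{\cos lz}{l^2-\varepsilon},\qquad\beta=\|u\|^2.$$
Then $u=\frac{\pi^2}4\Lambda+O(\varepsilon)$ in Lipschitz norm. A symmetric function vanishes at $\pi/2$. Hence, if $F$ is symmetric with $\operatorname{Lip}F\le S\operatorname{Lip}u$,
$$g-F\ge\big(1-\tfrac{\pi^2}4S(1+O(\varepsilon))\big)\Lambda\quad\text{on }[0,\pi/2].\tag{5}$$

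**Lemma A.2.** *Let $r$ be continuous and symmetric, with $r\ge b\Lambda$ on $[0,\pi/2]$ for some $b\ge0$. Then $(Pr)'(x)\le-\frac b2\min(x,\pi-x)$ on $[0,\pi]$, and $\|Pr\|_\infty=Pr(0)=\langle r,u\rangle$.*

*Proof.* The function $F=Pr$ solves $-F''=r+\varepsilon F$ with $F'(0)=F(\pi/2)=0$. The inverse of $-\partial^2$ with these boundary conditions preserves positivity, so a Neumann series gives $F\ge0$ on $[0,\pi/2]$. There $F'(x)\le-b\int_0^x\Lambda\le-bx/2$. The rest follows by symmetry. ∎

In particular $\gamma=V(0)=\langle g,u\rangle$, and $V'(x)\le-\frac12\min(x,\pi-x)$ on $[0,\pi]$. Also $V''$ is Lipschitz, and $c_0:=-V''(0)=1+O(\varepsilon)$.

**Lemma A.3.** *If $\pi^2S/4\le1-\delta/4$, every network $f$ of path norm at most $\pi k^2S$ satisfies*
$$\|f-Su\|^2\le\|g-f\|^2-\|g-Su\|^2.$$

*Proof.* By (5) and Lemma A.2, $\langle g-Su,f\rangle\le S\|P(g-Su)\|_\infty=\langle g-Su,Su\rangle$. Expand $\|(g-Su)-(f-Su)\|^2$. ∎

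Since $Su$ is itself such a network, it is the best approximation at that path norm.

### A.3 Frequency Blocks

Take a smooth even partition of unity $\sum_{K\in2^{\mathbb Z}}w(q/K)=1$ on $q\ne0$, with $w$ supported in $1/2\le|q|\le2$. Let $K_{\min}$ be the power of two in $[8/k,16/k)$.

For $K>K_{\min}$, let $W_K$ have Fourier coefficients $w(q/K)$ at active frequencies and zero elsewhere. Define $W_{K_{\min}}$ so that the coefficients sum to one at active frequencies and vanish elsewhere. It contains $O(1)$ frequencies. Write $r_K=W_K*r$, and call $K$ *low* if $K\le1/8$. Put
$$\Omega_K(x)=kK\big(1+K\operatorname{dist}(x,\pi k\mathbb Z)\big)^{-2}.$$

**Lemma A.4.** *We have $|W_K^{(i)}|\lesssim K^i\Omega_K$ for $i\le2$. Suppose that operators $\mathcal R(q)$ between two Banach spaces satisfy $\|\partial_q^i\mathcal R\|\le AK^{-i}$ for $i\le2$ and $K/3\le|q|\le3K$. Then the Fourier multiplier $\mathcal R$ has norm $O(A)$, in the uniform norm, on functions with spectrum in block $K$. For $K_{\min}$ it suffices that $\|\mathcal R(q)\|\le A$ at each frequency of the block.*

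*Proof.* Multiply $\mathcal R$ by a smooth cutoff equal to one on the block. Its kernel is a sum over $O(kK)$ even values of $l$. The trivial bound and two summations by parts show that the kernel has norm $O(A\Omega_K)$, and $\Omega_K$ has mean $O(1)$. The same argument bounds $W_K^{(i)}$. For $K_{\min}$, treat each frequency separately. ∎

Let $\nu=\operatorname{av}s_jM_j\delta_{X_j}$ and $\varphi=\Phi-V$. Then $f=\chi*\nu$ and $\hat\varphi=-\Gamma\hat\nu$, so
$$\|\varphi_K\|_\infty\asymp K^{-4}\|\nu_K\|_\infty,\qquad\|\varphi_K^{(i)}\|_\infty\lesssim K^i\|\varphi_K\|_\infty,\qquad\|f_K\|\lesssim K^2\|\varphi_K\|_\infty.\tag{6}$$
Suppose that $M_j\le2\bar S$ and $|X_j-X_j(0)|\lesssim1$ for all $j$. By Lemma A.1(i), $\|\nu_K\|_\infty\lesssim K\bar S$ for $K\ge1/4$. The sums over these high blocks therefore satisfy
$$\|\varphi^{\rm hi}\|_{C^2}+\|f^{\rm hi}\|\lesssim\bar S.\tag{7}$$

## B The Motion of the Kinks

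We first study an infinitely wide network with frozen masses. We then show that the finite network follows it for a short time.

### B.1 The Cell Flow

Let $\mathbb E$ average over $x$ uniform in $[-\pi,\pi]$. Define
$$\dot Y(x)=\bar\Phi'(Y(x)),\quad Y(x)|_{\tau=0}=x,\qquad\bar f=\mu\,\mathbb E\,u(\cdot-Y(x)),\qquad\bar\Phi=P(g-\bar f).$$
The interaction is Lipschitz, so there is a unique solution, depending continuously on $(\mu,\varepsilon)$ up to $\varepsilon=0$. By uniqueness, $Y$ is odd and increasing and fixes $\pi\mathbb Z$, and $\bar f$ is symmetric.

The loss $\frac12\|g-\bar f\|^2$ has derivative $-\mu\mathbb E\bar\Phi'(Y)^2\le0$. Consequently
$$\|\bar\Phi\|_{C^1}\lesssim1,\qquad\|\partial_\tau\bar f\|_\infty\lesssim\mu,\qquad\|\bar\Phi''\|_\infty\lesssim1+\mu\min(1,\tau).\tag{8}$$

**Lemma B.1.**

*(a) If $h_0\le1-\delta$, then $\|\bar f-\mu u\|\lesssim\mu e^{-c\tau}$ for some $c=c(\delta)>0$.*

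*(b) If $\mu\ge1$ and $\tau\le R/\mu$, then $\|g-\bar f-e^{-t\mathcal T}g\|\le C_R/\mu+O(\varepsilon)$.*

*(c) If $g=\cos$ and $1/3\le\mu\lesssim1$, then $\|g-\bar f\|^2\le0.35\|g\|^2$ at $\tau=1/\mu$.*

*Proof.* (a) By (5) and Lemma A.2, $\dot Y\le-\frac\delta4\min(Y,\pi-Y)$ on $[0,\pi]$. Thus all starting points outside an exponentially small neighborhood of $\pi$ are exponentially close to zero at time $\tau$. This gives $\mathbb E|Y|\lesssim e^{-c\tau}$.

(b) The residual $r=g-\bar f$ solves $\dot r=-A_\tau r$, where $\langle A_\tau r,\tilde r\rangle=\mu\mathbb E[(Pr)'(P\tilde r)'](Y)$ on symmetric functions. By (8), the density of $Y$ relative to the uniform law lies in $[1-\varrho,1+\varrho]$, where $\varrho=O_R(1/\mu)$. We may assume $\varrho\le1/2$. With $r^0=e^{-\tau A_0}g$ and $d=r-r^0$,
$$\tfrac12\partial_\tau\|d\|^2\le-\tfrac12\|A_0^{1/2}d\|^2+\varrho\|A_0^{1/2}d\|\,\|A_0^{1/2}r^0\|\le\tfrac12\varrho^2\|A_0^{1/2}r^0\|^2 .$$
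Integrating gives $\|d\|\lesssim\varrho$. The eigenvalues of $A_0$ are $\mu\Gamma q^2$, and those of $\pi\sqrt m\,\mathcal T$ are $\mu\Gamma(q^2+2\varepsilon)$. Since $|q|\ge1$, replacing one by the other costs $O(\varepsilon)$.

(c) By continuity it suffices to prove the bound $0.34$ for $\varepsilon=0$. Function inequalities in this proof are on $[0,\pi/2]$. There $\Lambda(z-Y)+\Lambda(z+Y)$ is nonincreasing in $Y\in[0,\pi]$, so moving particles towards zero increases $\bar f$.

The comparison flow $\dot Y=-\sin Y$ has $\tan(Y/2)=e^{-\tau}\tan(x/2)$. Its law is the Poisson kernel with parameter $\varrho=\tanh(\tau/2)$, and its output is
$$F_\tau=2\mu\sum_{l\text{ odd}}\frac{\varrho^l\cos lz}{l^2}\le2\mu\cos z\sum_{l\text{ odd}}\frac{\varrho^l}l=\mu\tau\cos z .$$
While $\bar f\le\cos$, we have $\dot Y\le0$, hence $\bar f\ge0$, hence $\dot Y\ge-\sin Y$, and hence $\bar f\le\mu\tau\cos$. The density of $Y$ is bounded, so $|\partial_\tau\bar f|\lesssim\cos$. These bounds therefore persist until $\tau=1/\mu$.

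It follows that $\dot Y\le-(1-\mu\tau)\sin Y$, and so $F_{1/(2\mu)}\le\bar f\le\cos$ at $\tau=1/\mu$. The first coefficient of $F_{1/(2\mu)}$ is $2\mu\tanh(1/(4\mu))\in[0.423,0.5]$. The relative loss is at most $0.577^2+\frac14\sum_{l=3,5,\dots}l^{-4}<0.34$. ∎

### B.2 Coupling

Let $Y_j$ solve $\dot Y_j=s_j\bar\Phi'(Y_j)$ with $Y_j(0)=X_j(0)$. Put $d_j=X_j-Y_j$ and
$$D=\operatorname{av}\Big[\frac\mu2d_j^2+\frac1{2\varepsilon}\Big(M_j-\mu-\mu\log\frac{M_j}\mu\Big)\Big].$$
Since $x-1-\log x\gtrsim\min((x-1)^2,|x-1|)$,
$$\operatorname{av}|M_j-\mu|\lesssim\sqrt{\mu\varepsilon D}+\varepsilon D.\tag{9}$$

**Lemma B.2.** *Let $\tau_1$ be deterministic with $(1+\mu)\tau_1=O(\log\log k)$. With probability $1-O(k^{-1/10})$,*
$$\sup_{\tau\le\tau_1}D+\int_0^{\tau_1}\|f-\bar f\|^2d\tau\le k^{1/8}\varepsilon\tau_1 .$$

*Proof.* The function $\tilde f=\mu\operatorname{av}s_j\chi(\cdot-Y_j)$ is an average of $m/2$ independent pair terms with mean $\bar f$. The members of a pair stay within distance $\pi$, and $|\chi'|\le\pi k$. So the expectation of $\|\tilde f-\bar f\|^2$ is $O(\mu^2k^2/m)=O(\varepsilon)$. By Markov's inequality we may assume $\int_0^{\tau_1}\|\tilde f-\bar f\|^2\le k^{1/10}\varepsilon\tau_1$.

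Work on an interval where $kD\le1$, and put $\Psi=\Phi-\bar\Phi=P(\bar f-f)$. Then
$$\langle\bar f-f,f-\tilde f\rangle=\operatorname{av}s_j\big[(M_j-\mu)\Psi(X_j)+\mu(\Psi(X_j)-\Psi(Y_j))\big],$$
$$\dot D=\operatorname{av}s_j\big[(M_j-\mu)\Phi(X_j)+\mu d_j(\Phi'(X_j)-\bar\Phi'(Y_j))\big]+O(\varepsilon)\operatorname{av}(\mu|d_j|+|M_j-\mu|).$$
The first expression is at most $\frac12\|\tilde f-\bar f\|^2-\frac12\|f-\bar f\|^2$. Subtract it from the second and use Taylor's theorem, (8) and (9):
$$\dot D+\tfrac12\|f-\bar f\|^2\lesssim(1+\mu+\|\Psi''\|_\infty)D+\|\tilde f-\bar f\|^2+\varepsilon .$$

To bound $\Psi''$, let $I$ be a unit interval. By (4), the measure $(\partial^2+\varepsilon)(f-\bar f)\,dz$ has total variation on $I$ at most a constant times
$$\mu+k\operatorname{av}M_j\mathbf 1[X_j\in I+\pi k\mathbb Z]\lesssim\mu+kD .$$
Here we used (9), Lemma A.1(i) for the neurons with $|d_j|\le1$, and Chebyshev's inequality for the others. The supremum of $|f-\bar f|$ on $I$ is controlled by this variation plus its norm in $L^2(I,dz)$. Hence
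$$\|\Psi''\|_\infty\lesssim\|f-\bar f\|_\infty\lesssim\mu+kD+\sqrt k\,\|f-\bar f\|.$$
Young's inequality and $kD\le1$ now give
$$\dot D+\tfrac14\|f-\bar f\|^2\lesssim(1+\mu)D+\|\tilde f-\bar f\|^2+\varepsilon.$$
Grönwall's inequality costs only a power of $L$. This proves the bound, and keeps $kD<1$ up to $\tau_1$. ∎

## C Proof of Theorem 3.4

In every case $\mu\gtrsim1$, so $t\asymp k^2$ corresponds to $\tau\asymp1/(1+\mu)$. Apply Lemma B.2 with $\tau_1=R/(1+\mu)$ for a large constant $R$. Every subinterval of length $\tau_1/k$ contains a time at which $\|f-\bar f\|=o(1)$. By (3), the true loss is nonincreasing up to $o(1)$. By (8), the cell loss changes by $o(1)$ on such a subinterval. The two losses therefore differ by $o(1)$ uniformly on $[0,\tau_1/2]$.

The lower bound follows from $\|\bar f\|\lesssim\mu\tau$. Case 1 follows from Lemma B.1(a).

As a function of $t/k^2$, the kernel loss converges locally uniformly to a continuous function that decreases strictly to zero. Choosing first $R$ and then $C_\lambda$, Lemma B.1(b) gives case 2. It also gives the final assertion.

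In case 3, use case 1 when $h_0\le0.9$, Lemma B.1(c) when $0.9\le h_0\le C_\lambda$, and case 2 otherwise. ∎

## D Narrow Networks

Throughout this section $\mu\le\eta^{12}$, and $\tau_1=A\log\log k$ for a large constant $A$. We follow the network until $S\approx\eta$, in three steps:

- show that by time $\tau_1$ almost every neuron has reached an extremum of the target;
- bound the linear response of the aligned network;
- use that bound to control the growth of the masses.

The *home* $z_j$ of neuron $j$ is the point nearest to $X_j(0)$ in $2\pi\mathbb Z$ if $s_j=1$, and in $\pi+2\pi\mathbb Z$ if $s_j=-1$. Put $\xi_j=X_j-z_j$. Call $j$ *good* if $|\xi_j(0)|\le\pi-\eta^2$, and *bad* otherwise. By Lemma A.1(i), each of the $2k$ sites is home to $(1+O(\eta^3))m/(2k)$ neurons, of which $O(\eta^2m/k)$ are bad. Equation (2) reads
$$\dot\xi_j=V'(\xi_j)+s_j\varphi'(X_j)+O(\varepsilon),\qquad\partial_\tau\log M_j=2\varepsilon\big(V(\xi_j)+s_j\varphi(X_j)+O(\varepsilon)\big).\tag{10}$$
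As long as $\|\varphi'\|_\infty=o(1)$, no $\xi_j$ can cross $\pm5\pi/2$.

For a low block $K$ and a point $y$, we test against $\zeta=W_K(y-\cdot)$, so that $\langle\nu,\zeta\rangle=\nu_K(y)$. With $\Omega_j=\Omega_K(y-z_j)$, we have $|\zeta^{(i)}|\lesssim K^i\Omega_j$ within bounded distance of $z_j$. Moreover
$$\operatorname{av}\Omega_j\lesssim1,\qquad\operatorname{av}\Omega_j^2\lesssim kK,\qquad\operatorname{av}\mathbf 1[j\text{ bad}]\,\Omega_j\lesssim\eta^2.\tag{11}$$

### D.1 Alignment

**Lemma D.1.** *On the event of Lemma B.2, for $\tau\le\tau_1$ we have $M_j=\mu(1+O(L/k))$ and, for every low block,*
$$(K+K^2/\sqrt\mu)\,\|\varphi_K\|_\infty\lesssim L\eta^3.\tag{12}$$
*At time $\tau_1$ every good neuron has $|\xi_j|\le\eta^2$.*

*Proof.* Work on the maximal initial interval on which
$$\|\varphi'\|_\infty+\sqrt\varepsilon\|\varphi\|_\infty\le\eta^{5/2},\qquad\|\varphi''\|_\infty\le\eta^3.\tag{13}$$
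There (10) gives the claim about $M_j$. By (2),
$$\partial_\tau\langle\nu,\zeta\rangle=\operatorname{av}M_j[\zeta'\Phi'+2\varepsilon\zeta\Phi](X_j)+O(\mu\varepsilon K)=:\mu\langle F,1\rangle+\mu\mathcal E_K(y),$$
where $F=\zeta'\varphi'+2\varepsilon\zeta\varphi$. In Fourier variables,
$$\partial_\tau\hat\varphi_K=-\mu\Gamma(q^2+2\varepsilon)\hat\varphi_K-\mu\Gamma\hat{\mathcal E}_K,\qquad\hat\varphi_K(0)=0 .$$
This is the damped deviations equation on one block. The damping rate is of order $\mu/K^2$, so Duhamel's formula and Lemma A.4 give
$$\|\varphi_K\|_\infty\lesssim K^{-2}\min(1,L\mu/K^2)\sup_\tau\|\mathcal E_K\|_\infty .$$
By (11), $\|\mathcal E_K\|_\infty\lesssim K$. This proves (12) for $K\ge\sqrt\mu/\eta^3$.

For $K\le\sqrt\mu/\eta^3\le\eta^3$, it suffices to show $\|\mathcal E_K\|_\infty\lesssim K\eta^3$. Replacing $M_j$ by $\mu$ and dropping $2\varepsilon\zeta V$ costs $O(KL/k)$. By (13) and $K\ge\sqrt\varepsilon$, we have $|F|\lesssim K\Omega_j$ and $|F'|\lesssim K\eta^3\Omega_j$ near $z_j$. The site counts then give $\operatorname{av}F(X_j)-\langle F,1\rangle=O(K\eta^3)$.

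It remains to bound $\operatorname{av}\zeta'(X_j)V'(X_j)$. Replace the argument of $\zeta'$ by the point of $2\pi\mathbb Z$ nearest to $X_j(0)$, at cost $O(K^2)$. Then replace $V'(X_j)$ by $V'(Y_j)$. By Cauchy–Schwarz, (11) and Lemma B.2, this costs
$$O\big(K\sqrt{kKD/\mu}\big)\lesssim K\big(L\eta^{-3}k^{1/8}m^{-1/4}\big)^{1/2}\ll K\eta^3 .$$
For each sign, $V'(Y_j)$ is an odd $2\pi$-periodic function of $X_j(0)$. It has bounded variation on a period because the flow is monotone. By Lemma A.1(i) and Koksma's inequality, its average over the neurons starting in one period is $O(\eta^3)$. This proves (12).

Sum (12) over the $O(L)$ low blocks and use (6) and (7). The two quantities in (13) are then $O(L^2\eta^3)$ and $O(\sqrt\mu)$, so (13) persists up to $\tau_1$. Finally, (10) gives $\partial_\tau|\xi_j|\le-\frac14\min(|\xi_j|,\pi-|\xi_j|)$ when $\eta^2\le|\xi_j|\le\pi-\eta^2$. The last claim follows for large $A$. ∎

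### D.2 Linear Response of the Aligned Network

Let $\bar S(\tau)=\mu e^{2\gamma\varepsilon(\tau-\tau_1)}$, and define $\tau_2$ by $\bar S(\tau_2)=\eta$. Then $\varepsilon\tau_2\lesssim L$. To any function $\varphi$ of time, associate $\psi$ and $p$ by
$$\dot\psi=2\varepsilon\varphi,\qquad\dot p=\varphi-c_0p,\qquad\psi(\tau_1)=p(\tau_1)=0.$$
To first order, a good neuron has relative mass change $s_j\psi(z_j)$ and displacement $s_jp'(z_j)$.

Fix a low block $K$ and an interval $[\tau_1,\bar\tau]\subset[\tau_1,\tau_2]$. Put $\ell(\tau)=K+K^2/\sqrt{\bar S(\tau)}$. For a Lipschitz function $Z$ of time, we define two seminorms using increments over time gaps $\Delta\le1/\varepsilon$:

- $H(Z)$ is the least $B$ such that all increments are at most $B\sqrt{\varepsilon\Delta}$;
- $[Z]$ is the least $B$ such that $|\dot Z|\le BK$ and all increments are at most $B(K+\sqrt{\varepsilon\Delta})$.

Since $K\ge\sqrt\varepsilon$,
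$$[Z]\lesssim K^{-1}\sup(|Z|+|\dot Z|),\qquad[Z]\lesssim H(Z)+\varepsilon^{-1/2}\sup|\dot Z|.\tag{14}$$
Define the norms
$$\|Z\|_K=[Z]+\big(1+\mu K^{-4}\ell(\tau_1)\big)|Z(\tau_1)|,$$
$$\|\varphi\|_*=\sup\ell|\varphi|+H(\psi)+\|K^4\varphi/\bar S\|_K+\|K^2p\|_K .$$

**Lemma D.2.** *Let $q$ be a frequency of the block. If $K>K_{\min}$, we also allow any real $q$ with $K/3\le|q|\le3K$ and $\Gamma(q)=(q^2-\varepsilon)^{-2}$. The solution of the Volterra equation*
$$\mathcal M(q)\varphi:=\frac\varphi{\bar S\,\Gamma(q)}+\psi+q^2p=Z$$
*satisfies $\|\varphi\|_*\lesssim L\|Z\|_K$.*

*Proof.* Normalize $\|Z\|_K=1$. Put $a=\bar S\Gamma\asymp\bar S/K^4$, so that $\ell^2\asymp K^2+1/a$. Let $v=\varphi/a$ and $R=v+q^2p=Z-\psi$. We first prove
$$|\varphi|\lesssim L/\ell,\qquad|R|\lesssim L\ell.\tag{15}$$

*Case $K^2\ge C_1\varepsilon$, with $C_1$ a large constant.* Set $b=c_0+(q^2+2\varepsilon)a\asymp a\ell^2$ and $\alpha=2\varepsilon a/b\asymp\varepsilon/\ell^2$. Then $\alpha\lesssim1/C_1$ and $|\dot\alpha|\lesssim\varepsilon\alpha$. Differentiation gives $\dot v=\dot Z+c_0R-bv$ and $\dot R=\dot Z-\alpha bv$. For $U=R-\alpha v$ these become
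$$\dot v=\dot Z+c_0U-(b-c_0\alpha)v,\qquad\dot U=(1-\alpha)\dot Z-c_0\alpha U-(c_0\alpha^2+\dot\alpha)v.\tag{16}$$
Let $\bar\ell=\min(\ell,1)\ge K$ and $U^*=\sup|U|/\bar\ell$. The definition of $\|Z\|_K$ gives $|v|\lesssim\bar\ell/b$ at time $\tau_1$; when $\ell\ge1$ we use $b\asymp1$. The logarithmic derivative of $\bar\ell/b$ is $O(\varepsilon)$. Comparison in the first equation of (16) therefore yields
$$|v|\lesssim(1+U^*)\bar\ell/b.\tag{17}$$

Fix $\tau$. Let $\mathsf s\in[\tau_1,\tau]$ be a random time with $\Pr(\mathsf s\le s)=\exp(-c_0\int_s^\tau\alpha)$, which includes an atom at $\tau_1$. Solve the second equation of (16) and integrate the term $\dot Z$ by parts:
$$|U(\tau)|\lesssim\mathsf E|Z(\tau)-Z(\mathsf s)|+\big(1+\sup(\alpha+\varepsilon)(1+U^*)\big)\,\mathsf E\,\bar\ell(\mathsf s).$$
The function $\ell$ changes by a bounded factor over a time $1/\varepsilon$. Hence, for $x\le1$,
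$$\Pr\big(\varepsilon(\tau-\mathsf s)\ge x\big)\le e^{-cx/\ell(\tau)^2}.$$
In particular, the event $\varepsilon(\tau-\mathsf s)\ge1$ has probability $O(\bar\ell(\tau))$, and on it $|Z(\tau)-Z(\mathsf s)|\lesssim L$. Off this event we use $[Z]\le1$. We obtain $\mathsf E\bar\ell(\mathsf s)\lesssim\bar\ell(\tau)$ and $\mathsf E|Z(\tau)-Z(\mathsf s)|\lesssim L\bar\ell(\tau)$.

For large $C_1$ the term containing $U^*$ is absorbed, and $U^*\lesssim L$. With (17) this gives (15).

*Case $K^2<C_1\varepsilon$.* Since $\mu\ge\varepsilon$, we have $a\gtrsim1/\varepsilon$ and $\ell\asymp K$. The equation is
$$\dot\varphi=a\big[\dot Z+c_0q^2p-(q^2+2\varepsilon-2\gamma\varepsilon/a)\varphi\big].$$
Let $B=\sup|\varphi|$, so that $c_0|p|\le B$. Comparison gives $B\le\max\big(|\varphi(\tau_1)|,(K+q^2B)/(q^2+\varepsilon)\big)$. Hence $B\le\max(|\varphi(\tau_1)|,K/\varepsilon)\lesssim1/K$, and (15) follows.

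*Conclusion.* By (15), an increment of $\psi$ is $O(L\varepsilon\Delta/\ell)$. Since $\psi=Z-R$, it is also $O(L\ell+\sqrt{\varepsilon\Delta})$. Use the first bound if $\varepsilon\Delta\le\ell^2$ and the second otherwise. This gives $H(\psi)\lesssim L$.

Moreover $|\dot\psi|\lesssim L\sqrt\varepsilon$ and $|p|+|\dot p|\lesssim L/K$. By (14), $\|\psi\|_K+\|K^2p\|_K\lesssim L$. The last term of the norm is bounded through $\varphi/a=Z-\psi-q^2p$. ∎

For $K>K_{\min}$, the operator $\mathcal M(q)$ is polynomial in $q$. For $i=1,2$, its $i$th derivative has norm $O(K^{-i})$ from $\|\cdot\|_*$ to $\|\cdot\|_K$. Differentiating the inverse gives $\|\partial_q^i\mathcal M^{-1}\|\lesssim L^3K^{-i}$ for $i\le2$. By Lemma A.4, on every low block,
$$\mathcal M(q)\hat\varphi_K=-\hat Z_K\ \text{ for all }q\quad\Longrightarrow\quad\sup_y\|\varphi_K(y)\|_*\lesssim L^3\sup_y\|Z_K(y)\|_K.\tag{18}$$

### D.3 Growth

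**Lemma D.3.** *On $[\tau_1,\tau_2]$ we have $S=\bar S(1+o(1))$ and $\|f\|\lesssim\eta$. At time $\tau_2$ we have $Q=\beta/2+o(1)$.*

*Proof.* Let $E=\eta^{3/4}$. Work on the maximal interval $[\tau_1,\bar\tau]$ on which
$$\|\varphi'\|_\infty+\sqrt\varepsilon\|\varphi\|_\infty+\|\varphi''\|_\infty\le E,\qquad\sup_yH(\psi(y))\le E.\tag{19}$$
It is nontrivial by (13). On it $|\psi|\lesssim EL$, $|\dot\psi|\lesssim\sqrt\varepsilon E$, and $|p'|+|\dot p'|\lesssim E$. Note that $E^2L\le\eta$.

*Individual neurons.* For good $j$, (10) gives $|\xi_j|+|\dot\xi_j|\lesssim E$. The difference $e_j=\xi_j-s_jp'(z_j)$ solves $\dot e_j=-c_0e_j+O(E^2)$, with $|e_j(\tau_1)|\le\eta^2$. So $|e_j|+|\dot e_j|\lesssim E^2$.

Write $m_j=M_j/\bar S=\exp(s_j\psi(z_j)+y_j)$. Then $y_j(\tau_1)=O(L/k)$ and
$$\dot y_j=2\varepsilon\big(V(\xi_j)-\gamma+s_j(\varphi(X_j)-\varphi(z_j))+O(\varepsilon)\big).$$
For good $j$ we get $|\dot y_j|\lesssim\varepsilon E^2$, so $m_j=1+O(EL)$. For bad $j$ we get $|\dot y_j|\lesssim\varepsilon$ and, since $V\le\gamma$, also $\dot y_j\le O(\varepsilon E)$. Thus $m_j\le2$ for all $j$, the bound (7) applies, and $S=\bar S(1+o(1))$.

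*Linearization.* For a low block, expand
$$s_jm_j\zeta(X_j)=s_j\zeta(z_j)+[\psi\zeta+p'\zeta'](z_j)+\mathrm I_j+\mathrm{II}_j,$$
where
$$\mathrm I_j=s_j\big(m_j-1-s_j\psi(z_j)\big)\zeta(z_j),\qquad\mathrm{II}_j=s_jm_j\big(\zeta(X_j)-\zeta(z_j)\big)-p'(z_j)\zeta'(z_j).$$

For good $j$, an increment of $m_j-1-s_j\psi(z_j)$ is at most $O(EL)$ times the increment of $\psi(z_j)$, plus $O(1)$ times that of $y_j$. The second bound in (14) gives $[\mathrm I_j]\lesssim E^2L\Omega_j$. Next,
$$s_j\mathrm{II}_j=(m_j-1)\big(\zeta(X_j)-\zeta(z_j)\big)+\big(\zeta(X_j)-\zeta(z_j)-\xi_j\zeta'(z_j)\big)+e_j\zeta'(z_j).$$
Each term and its time derivative is $O(KE^2L\Omega_j)$. The first bound in (14) gives $[\mathrm{II}_j]\lesssim E^2L\Omega_j$.

For bad $j$, we use only $m_j\le2$, $|\dot y_j|\lesssim\varepsilon$ and $|\xi_j|+|\dot\xi_j|\lesssim1$. Then (14) gives $[\mathrm I_j]+[\mathrm{II}_j]\lesssim\Omega_j$. Altogether, by (11), $[\operatorname{av}(\mathrm I_j+\mathrm{II}_j)]\lesssim\eta$.

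Now replace $\operatorname{av}[\psi\zeta+p'\zeta'](z_j)$ by the uniform average over the $2k$ sites. By the site counts, the error has seminorm $O(\eta^3)$. This average integrates all frequencies $|q|<2$ exactly, so it equals the integral for the part coming from the low blocks of $\varphi$. For the part coming from $\varphi^{\rm hi}$, both the average and the integral have seminorm $O(\eta)$, by (7) and (14).

The term $s_j\zeta(z_j)$ is constant in time. We have therefore shown
$$\nu_K/\bar S=\psi_K-p_K''+Z_K,\qquad\sup_y[Z_K(y)]\lesssim\eta .$$

*Initial value.* At time $\tau_1$ we have $Z_K=\nu_K/\mu$. Since $\omega_K=0$ on low blocks, Lemma D.1 and the site counts give $|Z_K(\tau_1)|\lesssim\eta^2$. Also $\mu K^{-4}\ell(\tau_1)|Z_K(\tau_1)|\lesssim L\eta^3$, by (6) and (12). Hence $\|Z_K(y)\|_K\lesssim\eta$.

*Closing the argument.* Since $\hat\varphi=-\Gamma\hat\nu$, (18) applies and gives
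$$\ell\,|\varphi_K|+H(\psi_K)\lesssim L^3\eta .$$
Sum over the low blocks and add (7). Both quantities in (19) are $O(L^4\eta)=O(E/L)$. Therefore $\bar\tau=\tau_2$. By (6), the low part of $f$ has norm $O(L^4\eta^{3/2})=o(\eta)$, and (7) then gives $\|f\|\lesssim\eta$.

At time $\tau_2$, the estimates on individual neurons and the site counts give, for $K\ge1/4$,
$$\|(\nu-\eta\omega)_K\|_\infty\lesssim\eta K\min(1,KEL).$$
Multiplying by $K^{-2}$ and summing yields $\|f^{\rm hi}-\eta u\|\lesssim\eta\sqrt{EL}$. Thus $\|f\|^2=(\beta+o(1))S^2$. Finally,
$$\gamma S-\langle f,g\rangle=\operatorname{av}M_j(\gamma-V(\xi_j))\lesssim\eta(E^2+\eta^2)=o(S^2).$$
These two estimates give $Q=\beta/2+o(1)$. ∎

## E Proofs of Lemma 2.1 and Theorem 3.3

We use the slow time $\mathfrak s=2\varepsilon\tau$. Put
$$N=\langle g-f,f\rangle=\operatorname{av}s_jM_j\Phi(X_j).$$
Since $N=2G-\langle f,g\rangle$ and $\langle f,g\rangle\le\gamma S$,
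$$S(\gamma-2QS)\le N\le\gamma S.\tag{20}$$

**Proof of Lemma 2.1.** Along (1), $dS/d\mathfrak s=N$, so (20) gives the second claim. By Cauchy–Schwarz, $dG/d\mathfrak s\ge\operatorname{av}M_j\Phi(X_j)^2\ge N^2/S$. Hence
$$\frac{dQ}{d\mathfrak s}\le\frac{\gamma N-N^2/S}{S^2}-\frac{2QN}S=\frac N{S^3}\big(S(\gamma-2QS)-N\big).$$
By (20), this is nonpositive when $N\ge0$. ∎

For finite $n$, suppose $N\gtrsim S$ and $Q\lesssim1$. By (2), $dS/d\mathfrak s=N+O(\varepsilon S)$. Completing the squares in (3) gives $dG/d\mathfrak s\ge N^2/S-O(\varepsilon S)$. The same computation yields
$$dQ/d\mathfrak s\le O(\varepsilon/S).\tag{21}$$

**Proof of Theorem 3.3.** Let $\tau_1=A\log\log k$ with $A$ large, and work on the events of Lemmas A.1 and B.2. Under $h=\pi^2S/4$, the logistic equation of the theorem is
$$dS/d\mathfrak s=S(\gamma-\beta S),\qquad S(0)=\mu,\tag{22}$$
up to relative errors $O(\varepsilon)$ in the coefficients. These errors are negligible over slow times $O(L)$.

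*Step 1: a time of alignment.* We find a time $\tau_3$ at which $S\ge\eta^{12}/2$, $Q=\beta/2+o(1)$, and $S$ agrees with the solution of (22) up to a factor $1+o(1)$.

If $\mu\le\eta^{12}$, take $\tau_3=\tau_2$ and apply Lemma D.3. Up to this time $S$, $\|f\|$ and $h(t)$ are all $o(1)$.

If $\mu>\eta^{12}$, Lemma B.2 gives a time $\tau_3\in[\tau_1/2,\tau_1]$ with $\|f-\bar f\|\le k^{-1/2}$. By (9), $S=\mu+O(1/k)$ up to then. For large $A$, Lemma B.1(a) gives $\|\bar f-\mu u\|\le\mu\eta^{24}$. So $\|f-Su\|=o(S^2)$ at $\tau_3$, and $Q=\beta/2+o(1)$. The elapsed slow time is $o(1)$.

*Step 2: the upper bound.* Fix $\bar h\in[1-\delta/2,h_*)$. While $\pi^2S/4\le\bar h$ and $Q$ exceeds $\beta/2$ by at most a small constant, (20) gives $N\gtrsim S$. By (21), $dQ/dS\le O(\varepsilon/S^2)$, so $Q$ increases by at most $O(\varepsilon\eta^{-12})=o(1)$. Until $\pi^2S/4$ reaches $\bar h$, we therefore have
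$$\frac{dS}{d\mathfrak s}\ge S\big(\gamma-(\beta+o(1))S-O(\varepsilon)\big),\qquad\|g-f\|^2\le\|g-Su\|^2+o(S^2).\tag{23}$$
Separating variables, $S$ reaches each level in this range at most $o(1)$ later, in slow time, than the solution of (22). The function $\mathcal L$ is strictly decreasing on $[0,h_*]$. Taking $\bar h>h_\lambda$ and solving the logistic equation proves the upper bound in (b).

*Step 3: the trajectory.* While $\pi^2S/4\le1-\delta/2$, Lemma A.3 and (23) give $\|f-Su\|=o(S)$ and $Q=\beta/2+o(1)$. Hence
$$N=G-\tfrac12\|f\|^2=S\big(\gamma-(\beta+o(1))S\big).$$
The first estimate in (23) is therefore two-sided, and $S$ reaches each level within $o(1)$ of the slow time given by (22). Together with Step 1 and Lemma A.3, this proves (a).

*Step 4: the lower bound.* Before $\tau_3$ we have $\pi^2S/4\le h_0+o(1)$. By Lemma A.3, the relative loss stays above $\lambda$ during that period. Afterwards, Step 3 shows that it equals $\mathcal L(h(t))+o(1)$ while $h(t)\le1-2\delta/3$.

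If $h_\lambda<1$, we may decrease $\delta$ so that $h_\lambda<1-\delta$, and equality in (b) follows. In every case, $T_\lambda$ is at least the logistic time from $h_0$ to $\min(h_\lambda,1)-2\delta/3$. That time is of order $t_*\log(2/h_0)$, which matches the upper bound. ∎
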